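\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry,enumitem}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title[Convergence of the LLE boundary indicator]{A short proof of convergence for the boundary indicator of locally linear embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Points near the boundary of a sampled manifold can be recognized from the weights of locally linear embedding. Kuo and Wu built a boundary indicator from these weights and proved that it approximates an explicit bump function, for $\epsilon$-radius balls and for $K$ nearest neighbors. Their proof rests on perturbation expansions for the eigenvalues and eigenvectors of the local covariance matrix. We give a short, self-contained proof of both results, with the same hypotheses and rates. The indicator is a quadratic form in the inverse of a regularized matrix, and we evaluate it by completing the square around one explicit vector. The other ingredients are a leading-order volume estimate and Bernstein's inequality.
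\end{abstract}

\keywords{Manifold with boundary; Boundary detection; Locally linear embedding; Regularization; Nearest neighbors.}

\maketitle

\section{Introduction}
Data in a high-dimensional space are often modeled as a sample from a manifold of low dimension. If the manifold has a boundary, the neighborhoods of points close to it are one-sided, and local estimators behave differently there. One therefore wants to locate these points from the sample alone.

Kuo and Wu \cite{KW} do this with locally linear embedding (LLE) \cite{RS}. Their algorithm, BD-LLE, assigns a number $B_k$, the boundary indicator, to each sample point. Their main result \cite[Theorem 4.1]{KW} concerns $\epsilon$-radius balls. It says that $B_k$ is uniformly close to an explicit function of the distance to the boundary, in which neither the density nor the curvature appears. They prove a counterpart for the $K$-nearest neighbor (KNN) scheme in \cite[Theorem 4.3]{KW}.

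The difficulty is that $B_k$ involves the regularized inverse of a nearly singular matrix, the local covariance matrix. In \cite{KW} this inverse is applied to the local mean, producing an ``augmented vector''. The expansion and the sampling error of that vector are taken from Wu and Wu \cite{WW23}, who derive them by a perturbation analysis of eigenvalues and eigenvectors that goes back to \cite{WW18}. Neighbor counts are controlled by a uniform law from \cite{WW22}, and the KNN scheme requires a further asymptotic formula for the neighborhood radius.

Our contribution is a proof of both theorems that uses none of these results. We never approximate the augmented vector. A vector that solves the rescaled linear system up to a residual $O(\epsilon)$ already determines $B_k$ up to $O(\epsilon)$, because the inverse matrix, of norm $O(1/\epsilon)$, enters only through a term quadratic in the residual. The flat half-space supplies such a vector. We thus need only the leading terms of three local moments, and one estimate of them serves both schemes.

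We mention the other work closest to ours. Completing the square is the classical way to estimate a form $m^\top A^{-1}m$ in numerical linear algebra; see \cite{GS,ST}. The simplification here consists in applying it to the boundary indicator with the flat solution as trial vector. Ting and Jordan \cite{TJ} study the LLE weights as a ridge regression, through a singular value decomposition. Comparing a neighborhood with a flat one in the tangent space is standard, and is used for boundary statistics based on the local mean in \cite{AC,BS}. Our concentration lemma is an instance of the usual bracketing argument \cite[Section 2.4]{VW}. Different boundary detectors are analyzed in \cite{AAL,CPS,HGAB}.

Section \ref{sec:review} recalls the indicator. Section \ref{sec:idea} gives the model and the algebraic step. Section \ref{sec:theory} states the theorems, and Section \ref{sec:discussion} comments on the regularizer. The proofs are completed in Appendices \ref{app:eps} and \ref{app:knn}. Table \ref{tab} lists the main symbols.

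\begin{table}[ht]
\caption{Notation.}\label{tab}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\
\hline\hline
$M$, $\partial M$ & A compact $d$-dimensional submanifold of $\R^p$ and its boundary\\
$P$, $P_m$, $P_M$ & The sampling density, its minimum and its maximum\\
$\rho(x)$ & Geodesic distance from $x$ to $\partial M$, written $\tilde\epsilon(x)$ in \cite{KW}\\
$\epsilon$, $K$, $c$ & The two scale parameters and the regularizer\\
$B_k$, $b$ & The indicator at $z_k$ and its limiting profile\\
$\omega_j$ & Volume of the unit ball of $\R^j$: $\omega_0=1$, $\omega_j=|S^{j-1}|/j$\\
$|\cdot|$ & Euclidean norm of a vector, Frobenius norm of a matrix\\
\hline
\end{tabular}
\end{table}

\section{Review of the boundary indicator}\label{sec:review}
Let $z_1,\dots,z_n$ be distinct points of $\R^p$.

\begin{definition}
Put $N_r(x)=\#\{i:|z_i-x|\le r\}$ and, for $1\le K\le n-1$,
\[
R(x)=\min\{r: N_r(x)\ge K+1\}>0 .
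\]
The neighbors of $z_k$ are the points $z_i$ with $0<|z_i-z_k|\le r_k$, where $r_k=\epsilon$ in the $\epsilon$-radius ball scheme and $r_k=R(z_k)$ in the KNN scheme. Their number is denoted by $N_k$.
\end{definition}

Let $G$ be the $p\times N_k$ matrix whose columns are the differences $z_i-z_k$ over the neighbors of $z_k$, and let $\one\in\R^{N_k}$ be the vector of ones. Given $c>0$, the LLE weights at $z_k$ are proportional to $(G^\top G+cI)^{-1}\one$. The boundary indicator of \cite{KW} is
\begin{equation}\label{eq:Bk}
B_k=1-\frac{c}{N_k}\one^\top(G^\top G+cI)^{-1}\one=\frac1{N_k}(G\one)^\top(GG^\top+cI)^{-1}G\one .
\end{equation}
The second equality holds because $I-c(G^\top G+cI)^{-1}=(G^\top G+cI)^{-1}G^\top G=G^\top(GG^\top+cI)^{-1}G$.

\section{The boundary indicator as a quadratic form}\label{sec:idea}
\subsection{Setup}
We work in the model of \cite{KW} and identify the manifold with its isometric image in $\R^p$.

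\begin{assumption}\label{as:M}
$M\subset\R^p$ is a compact smooth $d$-dimensional submanifold with smooth boundary $\partial M$, carrying the induced metric.
\end{assumption}

\begin{assumption}\label{as:P}
The points $z_1,\dots,z_n$ are independent, and each has density $P\in C^1(M)$ with respect to the volume of $M$. Moreover, $P_m=\min P>0$.
\end{assumption}

In \cite{KW} the density is $C^2$; one derivative is enough here. The points are almost surely distinct, and we discard the null event on which they are not.

\subsection{The main idea}
For any $q,r>0$, formula \eqref{eq:Bk} can be rescaled as
\begin{equation}\label{eq:scaled}
B_k=\frac{m^\top(\Sigma+\lambda I)^{-1}m}{a},\qquad
a=\frac{N_k}{q},\quad m=\frac{G\one}{qr},\quad \Sigma=\frac{GG^\top}{qr^2},\quad\lambda=\frac{c}{qr^2}.
\end{equation}
The next lemma takes the place of the spectral analysis of $\Sigma$.

\begin{lemma}\label{lem:square}
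Let $\Sigma$ be a symmetric positive semidefinite matrix and let $\lambda>0$. For any vectors $m$ and $v$, the residual $e=m-(\Sigma+\lambda I)v$ satisfies
\[
\big|m^\top(\Sigma+\lambda I)^{-1}m-m^\top v\big|\le|v|\,|e|+\frac{|e|^2}{\lambda}.
\]
\end{lemma}

\begin{proof}
Put $A=\Sigma+\lambda I$. Using $A^{-1}m=v+A^{-1}e$ twice, we get
\[
m^\top A^{-1}m=m^\top v+(A^{-1}m)^\top e=m^\top v+v^\top e+e^\top A^{-1}e .
\]
Since $A\succeq\lambda I$, the last term lies between $0$ and $|e|^2/\lambda$.
\end{proof}

In the $\epsilon$-radius ball scheme, $\lambda$ will be of order $\epsilon$, and $m$ and $\Sigma$ will be within $O(\epsilon)$ of the moments of a flat truncated ball. A solution $v$ of the flat system then has $e=O(\epsilon)$, so both error terms are $O(\epsilon)$.

\section{Theoretical analysis}\label{sec:theory}
\subsection{Preliminary definitions}
Let $\rho(x)$ be the geodesic distance from $x\in M$ to $\partial M$, and let $M_t=\{x\in M:\rho(x)<t\}$. For $x\in\partial M$, let $\gamma_x$ be the unit speed geodesic leaving $x$ along the inward normal. We use the standard normal collar: there is $t_0>0$ such that $\rho$ is smooth on $M_{t_0}$, with $|\nabla\rho|=1$ there, and
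\begin{equation}\label{eq:collar}
\rho(\gamma_x(t))=t\qquad(x\in\partial M,\ 0\le t<t_0).
\end{equation}

\begin{definition}
For $s\ge0$ let $\Omega_s=\{u\in\R^d:|u|\le1,\ u_d\le s\}$. Let $\sigma_0(s)$, $\sigma_{1,d}(s)$ and $\sigma_{2,d}(s)$ be the integrals of $1$, $u_d$ and $u_d^2$ over $\Omega_s$, and put
\[
b(s)=\frac{\sigma_{1,d}(s)^2}{\sigma_0(s)\,\sigma_{2,d}(s)} .
\]
\end{definition}

These functions are constant for $s\ge1$. For $0\le s\le1$, integration over the slices $u_d=t$ gives
\begin{gather*}
\sigma_0(s)=\frac{\omega_d}2+\omega_{d-1}\int_0^s(1-t^2)^{\frac{d-1}2}dt,\qquad
\sigma_{1,d}(s)=-\frac{\omega_{d-1}}{d+1}(1-s^2)^{\frac{d+1}2},\\
\sigma_{2,d}(s)=\frac{\omega_d}{2(d+2)}+\omega_{d-1}\int_0^st^2(1-t^2)^{\frac{d-1}2}dt .
\end{gather*}
At $s=t/\epsilon$ they are the functions $\sigma_0(t,\epsilon)$, $\sigma_{1,d}(t,\epsilon)$, $\sigma_{2,d}(t,\epsilon)$ of \cite{KW}. As $s$ runs from $0$ to $1$, each of $\sigma_0$ and $\sigma_{2,d}$ increases to twice its initial value, while $\sigma_{1,d}^2$ decreases strictly to $0$. Hence $b$ is continuous, is smooth and strictly decreasing on $[0,1)$, and vanishes on $[1,\infty)$. Also,
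\begin{equation}\label{eq:profile}
\frac{b_0}4(1-s^2)^{d+1}\le b(s)\le b_0(1-s^2)^{d+1}\qquad(0\le s\le1),
\end{equation}
where, reading $|S^{d-2}|/(d-1)$ as $1$ if $d=1$,
\[
b_0=b(0)=\frac{4(d+2)\omega_{d-1}^2}{(d+1)^2\omega_d^2}=\frac{4d^2(d+2)|S^{d-2}|^2}{(d^2-1)^2|S^{d-1}|^2}.
\]

Throughout, the constants in $O(\cdot)$ depend only on $d$, $P_m$, the $C^1$ norm of $P$, and bounds for the second fundamental forms of $M$ in $\R^p$ and of $\partial M$ in $M$. The last of these is listed in the covariance estimates of \cite{KW} but not in its theorems on $B_k$; Remark \ref{rem:annulus} shows that it cannot be omitted. How large $n$ must be may depend on $M\subset\R^p$, on $P$, and on the sequence $\epsilon(n)$ or $K(n)$.

\subsection{The indicator in the $\epsilon$-radius ball scheme}
The first result is \cite[Theorem 4.1]{KW}. We prove it in Appendix \ref{app:eps}.

\begin{theorem}\label{thm:eps}
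Let Assumptions \ref{as:M} and \ref{as:P} hold, and use the $\epsilon$-radius ball scheme with $c=n\epsilon^{d+3}$. Let $\epsilon=\epsilon(n)$ satisfy $\epsilon\to0$ and $\log n/(n\epsilon^{d+2})\to0$. For all large $n$, with probability greater than $1-n^{-2}$,
\[
B_k=B(z_k)+O(\epsilon)\quad\text{for all }k=1,\dots,n,\qquad\text{where }B(x)=b(\rho(x)/\epsilon).
\]
Furthermore:
\begin{enumerate}[label=(\arabic*)]
\item $B$ is continuous on $M$ and smooth off the set $\{\rho=\epsilon\}$.
\item $B=b_0$ on $\partial M$.
\item $B=0$ on $M\setminus M_\epsilon$.
\item For $0\le t\le\epsilon$, the value $B(\gamma_x(t))$ does not depend on $x\in\partial M$.
\item This value decreases strictly in $t\in[0,\epsilon]$, and
\[
\tfrac14b_0\big(1-(t/\epsilon)^2\big)^{d+1}\le B(\gamma_x(t))\le b_0\big(1-(t/\epsilon)^2\big)^{d+1}.
\]
\item If $0<\tau<b_0$, then $\{B>\tau\}=M_r$ for some $r\in(0,\epsilon)$.
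\end{enumerate}
\end{theorem}

The statement in \cite{KW} has probability $1-2n^{-2}$ and a second error term $O(\sqrt{\log n/(n\epsilon^d)})$. Under the hypothesis that term is $o(\epsilon)$, so there is no need to display it.

\subsection{The indicator in the KNN scheme}
Let $R^*=\sup_{x\in M}R(x)$. The second result is \cite[Theorem 4.3]{KW}. We prove it in Appendix \ref{app:knn}.

\begin{theorem}\label{thm:knn}
Let Assumptions \ref{as:M} and \ref{as:P} hold, and use the KNN scheme with $c=n(K/n)^{(d+3)/d}$. Let $K=K(n)$ satisfy $K/n\to0$ and $\frac{\log n}{K}(\frac nK)^{2/d}\to0$. For all large $n$, with probability greater than $1-n^{-2}$,
\[
B_k=\tilde B(z_k)+O\big((K/n)^{1/d}\big)\quad\text{for all }k=1,\dots,n,\qquad\text{where }\tilde B(x)=b\big(\rho(x)/R(x)\big),
\]
and the following hold.
\begin{enumerate}[label=(\arabic*)]
\item $\tilde B$ is continuous on $M$.
\item $\tilde B=b_0$ on $\partial M$.
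\item $R^*=O((K/n)^{1/d})$ and $2R^*<t_0$, so every $\gamma_x$ is minimizing on $[0,2R^*]$. For each $x\in\partial M$ there is $t_x^*\in(0,R^*)$ such that $\tilde B(\gamma_x(t))$ decreases strictly on $[0,t_x^*]$ and vanishes in the rest of the collar, $t_x^*\le t<t_0$.
\end{enumerate}
\end{theorem}

Here \cite{KW} has probability $1-4n^{-2}$ and a second error term $O(\sqrt{\log n/K})$, which is again of lower order.

\section{Discussion}\label{sec:discussion}
The proof also explains the choice of regularizer. Write $h$ for $\epsilon$ or $(K/n)^{1/d}$, and let $c=\theta nh^{d+2}$ with any $\theta>0$. In Section \ref{sec:combine}, $\lambda$ is then of order $\theta$ and $e=O(h+\theta)$, so Lemma \ref{lem:square} gives
\[
B_k=b\big(\rho(z_k)/r_k\big)+O(\theta+h^2/\theta).
\]
The choice $\theta=h$ of \cite{KW} minimizes this bound. The event on which the bound holds does not involve $c$, so $c$ may also be chosen from the data.

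The argument gives no information on the finer spectral structure of the local covariance matrix. That structure is the subject of a separate result, \cite[Theorem 4.2]{KW}, which we neither use nor reprove.

\appendix

\section{Proof of Theorem \ref{thm:eps}}\label{app:eps}
\subsection{Preliminary definitions}
Put $h=\epsilon$ in the $\epsilon$-radius ball scheme and $h=(K/n)^{1/d}$ in the KNN scheme. The hypotheses of both theorems become
\begin{equation}\label{eq:h}
h\to0,\qquad \frac{nh^{d+2}}{\log n}\to\infty,\qquad c=nh^{d+3}.
\end{equation}
To cover both schemes at once, we allow all radii comparable to $h$. Define $L>1$ and $\Theta$ by
\begin{equation}\label{eq:L}
L^d=\max\Big\{\frac4{\omega_dP_m},\ 2\omega_dP_M\Big\},\qquad\Theta=M\times[h/L,Lh].
\end{equation}

Let $F(y)$ stand for any of the three functions $1$, $y$, $yy^\top$ of $y\in\R^p$. On the unit ball, $|F|\le1$ and $F$ is $2$-Lipschitz. Set $F_{x,r}(z)=F((z-x)/r)$ if $|z-x|\le r$, and $F_{x,r}(z)=0$ otherwise. For a function $\xi$ on $M$, write
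\[
\E\xi=\int_M\xi P\,d\mathrm{vol},\qquad\E_n\xi=\frac1n\sum_{i=1}^n\xi(z_i).
\]

Let $T_x\subset\R^p$ be the linear tangent space at $x$. Put $\nu_x=-\nabla\rho(x)$ for $x\in M_{t_0}$; for other $x$, let $\nu_x$ be any unit vector of $T_x$. The flat model of the rescaled $r$-neighborhood of $x$ is
\[
\Omega_{x,r}=\{u\in T_x:|u|\le1,\ u\cdot\nu_x\le\rho(x)/r\},
\]
a copy of $\Omega_{\rho(x)/r}$ with axis $\nu_x$.

\subsection{A lemma for the bias analysis}
\begin{lemma}\label{lem:bias}
There is $r_0>0$ such that, for all $x\in M$ and $0<r\le r_0$,
\[
\E F_{x,r}=P(x)r^d\Big(\int_{\Omega_{x,r}}F(u)\,du+O(r)\Big).
\]
\end{lemma}

\begin{proof}
Extend $M$ slightly across $\partial M$ to a $d$-dimensional submanifold $M'$ without boundary. Extend $P$ as a $C^1$ function and $\rho$ as the signed distance, so that $M=\{\rho\ge0\}$. By the inverse function theorem and compactness, there is $r_0<t_0/4$ such that, for every $x\in M$, the points of $M'$ within distance $r_0$ of $x$ lie on a graph
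\[
\phi(w)=x+w+f(w)\in M',\qquad w\in T_x,\quad|w|\le r_0,\quad f(w)\perp T_x,
\]
which depends smoothly on $(x,w)$. At $w=0$, both $f$ and $Df$ vanish, and $D^2f$ is the second fundamental form of $M$. If $x\in\partial M$, then $D^2(\rho\circ\phi)(0)$ is, up to sign, the second fundamental form of $\partial M$ in $M$, extended by zero along $\nu_x$. By uniform continuity we may decrease $r_0$ so that, for $|w|\le r_0$,
\[
|Df|\le1,\qquad D^2f=O(1),\qquad D(P\circ\phi)=O(1),
\]
and also $D^2(\rho\circ\phi)=O(1)$ whenever $\rho(x)\le2r_0$.

Substitute $z=\phi(ru)$ in the integral $\E F_{x,r}$. For $|u|\le1$ we have $(z-x)/r=u+O(r)$ and $P(z)=P(x)(1+O(r))$, and the volume element is $r^d\det(I+Df^\top Df)^{1/2}du=r^d(1+O(r^2))\,du$. Therefore
\[
\E F_{x,r}=P(x)r^d\Big(\int_UF(u)\,du+O(r)\Big),\qquad
U=\big\{u:|u|^2+|f(ru)/r|^2\le1,\ \phi(ru)\in M\big\}.
\]
It remains to see that the subsets $U$ and $\Omega_{x,r}$ of the unit ball differ by a set of volume $O(r)$. We compare their defining conditions.

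The first conditions can disagree only in a shell $1-O(r^2)\le|u|^2\le1$. If $\rho(x)>2r$, both second conditions hold on the whole unit ball: the path $t\mapsto\phi(tru)$, $0\le t\le1$, has length at most $2r$ and so cannot reach $\partial M$. If $\rho(x)\le2r$, Taylor's formula gives
\[
\rho(\phi(ru))/r=\rho(x)/r-u\cdot\nu_x+O(r),
\]
so the second conditions can disagree only in a slab of width $O(r)$.
\end{proof}

\subsection{A lemma for the variance analysis}
We use Bernstein's inequality \cite[Section 2.8]{BLM} in the following form. If $\xi$ is real-valued with $|\xi|\le1$, and $\delta>0$, then
\begin{equation}\label{eq:bernstein}
\Pr\{|\E_n\xi-\E\xi|>\delta\}\le2\exp\Big(-\frac{n\delta^2}{2\E\xi^2+4\delta/3}\Big).
\end{equation}

\begin{lemma}\label{lem:var}
Assume \eqref{eq:h}. For all large $n$, with probability greater than $1-n^{-2}$,
\[
\E_nF_{x,r}=\E F_{x,r}+O(h^{d+1})\qquad\text{for all }(x,r)\in\Theta\text{ and all three }F .
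\]
\end{lemma}

\begin{proof}
Choose a finite set $\Theta'\subset\Theta$ such that every $(x,r)\in\Theta$ has some $(x',r')\in\Theta'$ with $|x-x'|+|r-r'|\le h^2$. Since $\Theta$ lies in a fixed bounded subset of $\R^{p+1}$ and $1/h\le n$, we can take $\Theta'$ of size at most a fixed power of $n$.

For $(x',r')\in\Theta'$ put $r_\pm=r'\pm h^2$, and let
\[
H_{x',r'}(z)=\begin{cases}2Lh,&|z-x'|\le r_-,\\ 1,&r_-<|z-x'|\le r_+,\\ 0,&|z-x'|>r_+.\end{cases}
\]
Take $n$ so large that $2Lh\le1$. For $(x,r)$ and $(x',r')$ as above,
\begin{equation}\label{eq:bracket}
|F_{x,r}-F_{x',r'}|\le H_{x',r'} .
\end{equation}
Indeed, a point $z$ in exactly one of the two balls lies in the shell $r_-<|z-x'|\le r_+$. For a point in both balls, $(z-x)/r$ and $(z-x')/r'$ differ by at most $h^2/r\le Lh$.

The sets $r_\pm\Omega_{x',r_\pm}$ are two concentric balls cut by the same half-space. So Lemma \ref{lem:bias} with $F=1$ bounds the probability of the shell by $P_M\omega_d(r_+^d-r_-^d)+O(h^{d+1})=O(h^{d+1})$. The ball of radius $r_+$ has probability $O(h^d)$. Hence $\E H_{x',r'}=O(h^{d+1})$.

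Apply \eqref{eq:bernstein} with $\delta=h^{d+1}/p$ to every $H_{x',r'}$ and to every entry of every $F_{x',r'}$, for $(x',r')\in\Theta'$. Each of these functions has $\E\xi^2=O(h^d)$. Each failure probability is thus at most $2\exp(-\kappa nh^{d+2})$, with $\kappa>0$ independent of $n$, and by \eqref{eq:h} this decays faster than any power of $n$. So for large $n$, with probability greater than $1-n^{-2}$, all these deviations are at most $\delta$. In that case \eqref{eq:bracket} gives
\[
|\E_nF_{x,r}-\E F_{x,r}|\le|\E_nF_{x',r'}-\E F_{x',r'}|+\E_nH_{x',r'}+\E H_{x',r'}=O(h^{d+1}).\qedhere
\]
\end{proof}

\subsection{Combining the lemmas}\label{sec:combine}
From now on we work on the event of Lemma \ref{lem:var}, and the argument is deterministic. By Lemmas \ref{lem:bias} and \ref{lem:var},
\begin{equation}\label{eq:moments}
\frac1{nP(x)r^d}\sum_{i=1}^nF_{x,r}(z_i)=\int_{\Omega_{x,r}}F(u)\,du+O(h)\qquad\text{for all }(x,r)\in\Theta .
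\end{equation}
Fix $k$ and suppose that $r=r_k\in[h/L,Lh]$. Write $x=z_k$, $\nu=\nu_x$, $s=\rho(x)/r$, and take $q=nP(x)r^d$ in \eqref{eq:scaled}. For the three choices of $F$, the left side of \eqref{eq:moments} equals $a+1/q$, $m$ and $\Sigma$. The term $1/q$ counts $z_k$ itself and is $O(h)$ by \eqref{eq:h}. The set $\Omega_{x,r}$ is invariant under changing the sign of the component of $u$ orthogonal to $\nu$, so
\[
a=\sigma_0(s)+O(h),\qquad m=\sigma_{1,d}(s)\nu+O(h),\qquad\Sigma\nu=\sigma_{2,d}(s)\nu+O(h).
\]
In particular $N_k>0$. Moreover, $\lambda=h^{d+3}/(P(x)r^{d+2})$ satisfies $\lambda=O(h)$ and $1/\lambda=O(1/h)$. Now choose
\[
v=\frac{\sigma_{1,d}(s)}{\sigma_{2,d}(s)}\,\nu .
\]
Then $|v|=O(1)$ and $e=m-\Sigma v-\lambda v=O(h)$. Lemma \ref{lem:square} yields
\[
m^\top(\Sigma+\lambda I)^{-1}m=m^\top v+O(h)=\frac{\sigma_{1,d}(s)^2}{\sigma_{2,d}(s)}+O(h).
\]
Dividing by $a$ and using $\sigma_0\ge\omega_d/2$, we obtain
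\begin{equation}\label{eq:main}
B_k=b\big(\rho(z_k)/r_k\big)+O(h)\qquad\text{whenever }r_k\in[h/L,Lh].
\end{equation}

With $r_k=h=\epsilon$, this is the estimate in Theorem \ref{thm:eps}. Once $\epsilon<t_0$, statements (1)--(3) follow from the properties of $b$ and $\rho$ recorded in Section \ref{sec:theory}. By \eqref{eq:collar} we have $B(\gamma_x(t))=b(t/\epsilon)$, which gives (4) and, with \eqref{eq:profile}, also (5). For (6), take $r=\epsilon s$, where $s\in(0,1)$ is the solution of $b(s)=\tau$. \qed

\begin{remark}\label{rem:annulus}
The constant in Theorem \ref{thm:eps} must depend on the curvature of $\partial M$. Take the flat annulus $\alpha^2\le|z|^2\le\alpha^2+1/\pi$ in $\R^2$, with $P=1$, so that $\lambda=\epsilon$. Since $n\epsilon^4/\log n\to\infty$, two things hold with probability tending to one. Some $z_k$ lies within $\epsilon^3$ of the inner circle, and, by \eqref{eq:bernstein} applied conditionally on each center, all sampling errors in $a,m,\Sigma$ are $o(\epsilon)$. Up to area $o(\epsilon)$, the rescaled neighborhood of this $z_k$ is $\{|u|\le1,\ u\cdot\nu\le\epsilon|u|^2/(2\alpha)\}$. This is a half disk together with a sliver along its diameter, of area $\epsilon/(3\alpha)+o(\epsilon)$. The sliver adds $o(\epsilon)$ to the integrals of $u\cdot\nu$ and $(u\cdot\nu)^2$, and $\Sigma\to\frac\pi8I$. Hence
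\[
B_k=\frac{(2/3)^2}{(\frac\pi2+\frac{\epsilon}{3\alpha})(\frac\pi8+\epsilon)}+o(\epsilon)
=B(z_k)-b_0\Big(\frac2{3\pi\alpha}+\frac8\pi\Big)\epsilon+o(\epsilon),
\]
and the coefficient of $\epsilon$ is unbounded as $\alpha\to0$.
\end{remark}

\section{Proof of Theorem \ref{thm:knn}}\label{app:knn}
\subsection{The estimate for $B_k$}
We stay on the event of Lemma \ref{lem:var}. Since $K=nh^d$, the case $F=1$ of \eqref{eq:moments} reads
\begin{equation}\label{eq:count}
N_r(x)/K=P(x)(r/h)^d\sigma_0(\rho(x)/r)+O(h)\qquad\text{for all }(x,r)\in\Theta .
\end{equation}
By \eqref{eq:L} and $\omega_d/2\le\sigma_0\le\omega_d$, the main term is at most $1/2$ for $r=h/L$ and at least $2$ for $r=Lh$. Hence, for large $n$,
\begin{equation}\label{eq:R}
h/L<R(x)\le Lh\qquad\text{for all }x\in M .
\end{equation}
Because \eqref{eq:moments} holds for all radii simultaneously, \eqref{eq:main} applies to the random radii $r_k=R(z_k)$. This is the asserted estimate.

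\subsection{The properties of $\tilde B$}
The triangle inequality gives $N_{r+|x-y|}(y)\ge N_r(x)$, so $R$ is $1$-Lipschitz. Since $R>0$, statements (1) and (2) follow. By \eqref{eq:R} we have $R^*\le Lh$, and thus $2R^*<t_0$ for large $n$.

Fix $x\in\partial M$ and write $R_t=R(\gamma_x(t))$, so that $\tilde B(\gamma_x(t))=b(t/R_t)$ for $0\le t<t_0$. The continuous function $t-R_t$ is nondecreasing, negative at $0$ and nonnegative at $R^*$. Let $t^*=t_x^*\in(0,R^*]$ be its first zero. For $t\ge t^*$ we have $t/R_t\ge1$, so $\tilde B(\gamma_x(t))=0$. For $0\le t<t'\le t^*$ we have $t<R_t$, and hence
\[
tR_{t'}\le tR_t+t(t'-t)<t'R_t .
\]
Thus $t/R_t$ increases strictly from $0$ to $1$ on $[0,t^*]$, and $\tilde B(\gamma_x(t))$ decreases strictly there. This use of the Lipschitz property follows \cite{KW}.

It remains to show that $t^*<R^*$. The point $y=\gamma_x(t^*)$ has $\rho(y)=R(y)=t^*\in(h/L,Lh]$, and $N_r(y)\le K$ for $r<t^*$. Letting $r\uparrow t^*$ in \eqref{eq:count} at $y$ gives $P(y)(t^*/h)^d\omega_d\le1+O(h)$. Since $P(x)=P(y)+O(h)$ and $\sigma_0(0)=\omega_d/2$, formula \eqref{eq:count} at $x$ gives $N_{t^*}(x)/K\le1/2+O(h)<1$. Therefore $t^*<R(x)\le R^*$. \qed

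\end{document}
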